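# A Short Proof of the Tracking Theorem for Separable Control Contraction Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Stein Shiromoto, Revay and Manchester: for a smooth control-affine network, a bounded separable dual metric and a structured gain that satisfy a pointwise linear matrix inequality yield a distributed exponential tracking controller. The proof applies one explicit Euler step to a minimal geodesic and expands the energy of the resulting curve. It needs no flow of curves and no analysis of the cut locus, and it covers every closed-loop solution from every initial state. The same inequality shows that sampled trajectories have forward-complete subsequential limits obeying the tracking bound. A planar example shows that solutions in the ordinary sense can fail to be forward complete for an open set of initial states.

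## I. Introduction

A control contraction metric (CCM) turns a pointwise linear matrix inequality (LMI) into a nonlinear tracking controller. The control is the integral of a differential gain along a minimal geodesic from the target state to the current state [2], [3]. Stein Shiromoto, Revay and Manchester [1, Theorem 1] showed that a *separable* metric and a sparse gain make this controller distributed. They verify the information structure directly, and refer to the main theorem of [2] for stability.

The difficulty in the stability proof is that geodesics do not move with the system. The brief argument in [3] differentiates as though they did. In [2], a whole curve is transported by a family of open-loop controls, the construction is restarted at sampling times, and continuous feedback is reached as a limit. The result assumes that the state lies in the cut locus of the target only for a null set of times.

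The most direct treatment of this difficulty that we know is the proof of [4, Theorem 1]. It freezes the inputs, solves the state equation from every point of the geodesic, differentiates this family of solutions with respect to its parameter, and lets the time interval shrink. It too assumes the cut-locus condition, and notes that the condition can be removed with Dini derivatives as in [5].

In discrete time there is no such difficulty, since one simply pushes the geodesic through the update map [6], [7, Corollary 1]. We apply that idea to the Euler map of the continuous-time system. The comparison curve is then given by a formula, and the LMI is the first-order term of its energy.

The contributions are as follows.

1. We prove [1, Theorem 1], under that paper's standing assumptions of smooth dynamics and a bounded metric, without solving any auxiliary differential equation (Section III). The tracking bound holds for every closed-loop solution.
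2. We deduce from the same inequality that limits of sampled trajectories exist for all time from every initial state, and satisfy the bound (Section IV).
3. We show that ordinary closed-loop solutions need not exist for all time, even for almost every initial state (Section V).

Section III does not depend on the later sections. Those concern existence of solutions, which the proof in [1] does not discuss.

## II. Preliminaries and Problem Formulation

### A. Networked System Definition

Consider $N$ nodes with states $x_i\in\mathbb R^{n_i}$ and inputs $u_i\in\mathbb R^{m_i}$, stacked into $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The dynamics are

$$\dot x=F(x,u):=f(x)+B(x)u, \tag{1}$$

with $f$ and $B$ smooth. The pattern of physical coupling plays no role below.

Communication is described by a directed graph $\mathscr G_c$ containing all self-loops, in which an edge $(j,i)$ means that node $j$ transmits to node $i$. Let $\mathscr N_i$ be the set of such $j$, and let $\vec x_i=(x_j)_{j\in\mathscr N_i}$.

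### B. Problem Statement

A *solution* of a differential equation is a locally absolutely continuous function satisfying it almost everywhere. A *target trajectory* is a solution $x^\star$ of (1) on $[0,\infty)$, together with its measurable, locally essentially bounded input $u^\star$. A feedback law is *$\mathscr G_c$-admissible* if each $u_i$ is a function of $\vec x_i$, $\vec x_i^\star$ and $u_i^\star$ alone.

**Problem 1** ([1]). Find a $\mathscr G_c$-admissible feedback and constants $C,\lambda>0$ such that, for every target trajectory and almost every $x(0)$, closed-loop solutions satisfy

$$|x(t)-x^\star(t)|\le Ce^{-\lambda t}|x(0)-x^\star(0)|. \tag{2}$$

### C. Riemannian Energy and Control Contraction Metrics

A *metric* is a smooth function $M$ on $\mathbb R^n$ whose values are symmetric positive-definite $n\times n$ matrices. It is *bounded* if $\underline m I\preceq M(x)\preceq\overline m I$ for positive constants $\underline m,\overline m$. The *energy* of a Lipschitz curve $c:[0,1]\to\mathbb R^n$ with derivative $c_s$ is

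$$E(c)=\int_0^1c_s^TM(c)\,c_s\,ds.$$

Let $E(p,q)$ be the infimum over curves from $p$ to $q$.

We use the following textbook facts about a bounded metric (see, e.g., [8]). The function $d=\sqrt E$ is the Riemannian distance, and

$$\underline m|p-q|^2\le E(p,q)\le\overline m|p-q|^2. \tag{3}$$

By the Hopf–Rinow theorem the infimum is attained. The minimizers, called *minimal geodesics*, are smooth and have constant Riemannian speed.

By (3) and the triangle inequality, $E(\cdot,\cdot)$ is locally Lipschitz. Also by (3), a minimal geodesic $\gamma$ from $p$ to $q$ satisfies $|\gamma_s|\le\sqrt{\overline m/\underline m}\,|p-q|$.

For a vector field $g$, put

$$\partial_gM=\sum_k g_k\frac{\partial M}{\partial x_k},\qquad L_gM=\partial_gM+\frac{\partial g}{\partial x}^TM+M\frac{\partial g}{\partial x},$$

where $k$ runs over scalar coordinates. We write $A=\partial F/\partial x$ and $\dot M=\partial_FM$. Both are functions of $(x,u)$.

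**Definition 1** ([1], [2]). A bounded metric $M$ is a *control contraction metric* with rate $\lambda>0$ if $L_bM=0$ for each column $b$ of $B$, and

$$\delta\ne0,\quad\delta^TMB=0\quad\Longrightarrow\quad\delta^T(L_fM+2\lambda M)\delta<0. \tag{4}$$

Given a gain $K(x)\in\mathbb R^{m\times n}$, the controller of [1], [2] is

$$u=u^\star+\kappa(x^\star,x),\qquad\kappa(x^\star,x)=\int_0^1K(\gamma)\gamma_s\,ds, \tag{5}$$

where $\gamma$ is a chosen minimal geodesic from $x^\star$ to $x$. If $K$ is locally bounded, so is $\kappa$.

## III. Stability of the Distributed Controller

**Definition 2.** Let $\Pi$ be the set of *sum-separable* metrics, that is, those of the form $\operatorname{diag}(M_1(x_1),\dots,M_N(x_N))$. Let $\Xi$ be the set of functions $Y:\mathbb R^n\to\mathbb R^{m\times n}$ whose blocks $Y_{ij}\in\mathbb R^{m_i\times n_j}$ depend only on $\vec x_i$ and vanish for $j\notin\mathscr N_i$. So that (5) is defined, we take $Y$ to be Borel and locally bounded, for example continuous.

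**Theorem 1** (cf. [1, Theorem 1]). *Let $\lambda>0$, let $W\in\Pi$ be bounded, and let $Y\in\Xi$. Suppose that for all $x$ and $u$,*

$$-\dot W+AW+WA^T+BY+(BY)^T+2\lambda W\prec0. \tag{6}$$

*Then $M=W^{-1}$ is a sum-separable CCM, and the controller (5) with $K=YW^{-1}$, with geodesics chosen node by node, solves Problem 1. In fact, for every target trajectory and every $x(0)$, each closed-loop solution satisfies (2) with $C=\sqrt{\overline m/\underline m}$ throughout its interval of definition.*

*Proof.* **Step 1 (Metric and information structure).** The metric $M$ is bounded and belongs to $\Pi$. Multiplying (6) by $M$ on both sides and using $\dot M=-M\dot WM$ gives

$$Q:=\dot M+(A+BK)^TM+M(A+BK)\prec-2\lambda M. \tag{7}$$

For fixed $x$, the matrix $Q$ is affine in $u$ and bounded above. The coefficients of the entries of $u$, which are the matrices $L_bM$, therefore vanish. Setting $u=0$ in (7) gives (4), so $M$ is a CCM.

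Admissibility follows as in [1]. The energy of a curve is the sum of the $M_j$-energies of its components. Hence $\gamma$ is minimal exactly when each $\gamma_j$ is a minimal $M_j$-geodesic from $x_j^\star$ to $x_j$. Choose $\gamma_j$ as a function of $(x_j^\star,x_j)$. Then

$$u_i=u_i^\star+\sum_{j\in\mathscr N_i}\int_0^1Y_{ij}(\vec\gamma_i)\,M_j(\gamma_j)\,(\gamma_j)_s\,ds,$$

which involves only $\vec x_i$, $\vec x_i^\star$ and $u_i^\star$.

**Step 2 (One Euler step).** Fix points $x^\star,x$ and a vector $u^\star$, and let $\gamma$ and $u$ be as in (5). Define

$$v(s)=u^\star+\int_0^sK(\gamma(r))\gamma_s(r)\,dr,\qquad w(s)=F(\gamma(s),v(s)).$$

By the chain rule, $w_s=(A+BK)\gamma_s$ for almost every $s$, with the matrices evaluated at $(\gamma,v)$. For $0\le h\le1$, Taylor's formula gives $M(\gamma+hw)=M+h\dot M+O(h^2)$, and so

$$
\begin{aligned}
E(\gamma+hw)&=\int_0^1(\gamma_s+hw_s)^TM(\gamma+hw)(\gamma_s+hw_s)\,ds\\
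&=E(\gamma)+h\int_0^1\gamma_s^TQ\,\gamma_s\,ds+O(h^2).
\end{aligned}
$$

The curve $\gamma+hw$ joins $x^\star+hF(x^\star,u^\star)$ to $x+hF(x,u)$, and $E(\gamma)=E(x^\star,x)$. Therefore (7) gives

$$E\big(x^\star+hF(x^\star,u^\star),\;x+hF(x,u)\big)\le(1-2\lambda h)\,E(x^\star,x)+O(h^2). \tag{8}$$

The remainder is uniform for $(x^\star,x,u^\star)$ in a bounded set, because $\gamma,\gamma_s,v,w,w_s$ are then uniformly bounded.

**Step 3 (Decay).** Let $x(t)$ be a closed-loop solution, and put $V(t)=E(x^\star(t),x(t))$. Since $E$ is locally Lipschitz, $V$ is locally absolutely continuous. At almost every $t$, the derivative $\dot V(t)$ exists and

$$x(t+h)=x(t)+hF(x(t),u(t))+o(h),$$

with the corresponding expansion for $x^\star$. By (8) and the Lipschitz property,

$$V(t+h)\le(1-2\lambda h)V(t)+o(h)\qquad(h\downarrow0).$$

Thus $\dot V\le-2\lambda V$ almost everywhere, so $V(t)\le e^{-2\lambda t}V(0)$. Now (3) gives (2). ∎

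*Remark 1.* The input path $v$ comes from [2], [3], and bounding $V$ by the energy of a comparison curve is the method of [2], [4]. The simplification is the choice of curve. Using $\gamma+hw$ removes the family of solutions, and with it the need for a common interval of existence, differentiable dependence on $s$, and the variational equation. The frozen-input curves of [4] also reach the true trajectories only to first order, so Step 3 is not an added cost.

*Remark 2.* Only the scalar function $V$ is differentiated, never $E(\cdot,\cdot)$ or the map from endpoints to geodesics. This is why neither the cut locus nor the first-variation formula for the distance appears. Steps 2 and 3 hold for any choice of minimal geodesic at each time.

*Remark 3.* In [1], boundedness is part of the definitions of a CCM and a dual metric, and is not repeated in the theorem. It cannot be omitted. For $\dot x=-2\tanh x$ with $B=0$, $Y=0$, $W=\cosh^{-2}x$ and $\lambda=1$, the left side of (6) equals $-2W$. Yet $|\dot x|\le2$, so for $x^\star=0$ and any $C$, the bound (2) fails for all large $|x(0)|$.

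## IV. Existence of Closed-Loop Trajectories

The feedback (5) can jump where minimal geodesics are not unique. In [2] it is introduced as a limit of sampled-data controllers. Inequality (8) gives existence in a sense of this kind, by the standard sample-and-hold argument of [9].

Fix a target trajectory and any $x(0)$. For $h>0$ and $t_j=jh$, let $x^h$ be the solution of (1) from $x(0)$ under

$$u(t)=u^\star(t)+\kappa_j,\qquad\kappa_j=\kappa(x^\star(t_j),x^h(t_j)),\qquad t\in[t_j,t_{j+1}).$$

This law uses the same communication links as (5).

**Theorem 2.** *Under the hypotheses of Theorem 1:*

1. *Every sequence $h\to0$ has a subsequence along which $x^h$ converges, uniformly on compact intervals, to a locally Lipschitz function $x:[0,\infty)\to\mathbb R^n$. Each such limit satisfies (2) with $C=\sqrt{\overline m/\underline m}$.*
2. *If $Y$ is continuous, each such limit satisfies (1), (5) at almost every $t$ for which the minimal geodesic from $x^\star(t)$ to $x(t)$ is unique.*

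*Proof.* Fix $T>0$, and put $V^h(t)=E(x^\star(t),x^h(t))$ and $V_0=V^h(0)$. By (3), the set

$$\Omega=\{p:\ E(x^\star(t),p)\le V_0+1\text{ for some }t\in[0,T]\}$$

is bounded. Suppose that $t_j\le T$ and $x^h(t_j)\in\Omega$. The input on $[t_j,t_{j+1})$ is then essentially bounded, independently of $j$ and $h\le1$. So for small $h$ the solution continues to $t_{j+1}$, within distance one of $\Omega$ and with uniformly bounded speed.

For $0<\tau\le h$, let $\bar u$ be the mean of $u^\star$ over $[t_j,t_j+\tau]$. Since $F$ is affine in the input,

$$
\begin{aligned}
x^\star(t_j+\tau)&=x^\star(t_j)+\tau F(x^\star(t_j),\bar u)+O(\tau^2),\\
x^h(t_j+\tau)&=x^h(t_j)+\tau F(x^h(t_j),\bar u+\kappa_j)+O(\tau^2).
\end{aligned}
$$

By (8) and the Lipschitz property of $E$, there is a constant $L$, independent of $j$ and $h$, such that

$$V^h(t_j+\tau)\le(1-2\lambda\tau)V^h(t_j)+L\tau^2\le e^{-2\lambda\tau}V^h(t_j)+Lh\tau.$$

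When $LhT\le1$, induction on $j$ shows that the samples up to time $T$ stay in $\Omega$ and that

$$V^h(t)\le e^{-2\lambda t}V_0+Lht,\qquad0\le t\le T.$$

The functions $x^h$ are uniformly Lipschitz on $[0,T]$. The first claim follows from the Arzelà–Ascoli theorem, a diagonal argument in $T$, and (3).

For the second claim, let $(p_k,q_k)\to(p,q)$, where $p$ and $q$ are joined by a unique minimal geodesic. The chosen geodesics from $p_k$ to $q_k$ have bounded initial velocities. Along any subsequence on which these velocities converge, the geodesics converge in $C^1$, by continuous dependence for the geodesic equation. The limit has energy $E(p,q)$, so it is the unique minimizer. Since $K$ is continuous, $\kappa$ is continuous at $(p,q)$.

Now consider the Borel set of $t\in[0,T]$ for which $\kappa$ is continuous at $(x^\star(t),x(t))$. Almost everywhere on this set, $\dot x^h$ converges boundedly to $F(x,u^\star+\kappa(x^\star,x))$. Also $\dot x^h\to\dot x$ weakly in $L^2[0,T]$, since the derivatives are bounded and $x^h\to x$ uniformly. The two limits agree almost everywhere on the set. ∎

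Thus, for continuous $Y$, a limit that meets the cut locus only at a null set of times, as assumed in [2], is a forward-complete closed-loop solution. If all minimal geodesics are unique, as for the constant metrics in the examples of [1], such a solution exists from every initial state.

## V. Illustrative Example

Problem 1 might be read as also demanding a forward-complete solution of (1), (5) from almost every initial state. Under that reading [1, Theorem 1] would be false, as we now show. The metric below imitates the two-layer model of seismic refraction, in which a direct path competes with a detour through a fast layer.

**Theorem 3.** *There are smooth data satisfying the hypotheses of Theorem 1, with $N=1$ and $n=2$, a target trajectory, and a nonempty open set of initial states from which (1), (5) has no forward-complete solution, however the minimal geodesics are chosen.*

*Proof.* Write $x=(y,z)$, take the target $x^\star=0$, $u^\star=0$, and let

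$$\dot y=u,\qquad\dot z=-az,\qquad M=\operatorname{diag}(\varphi(z),1),\qquad K=(-\rho(z),\,0).$$

Here $\varphi:\mathbb R\to[\frac14,1]$ is smooth, equal to $1$ for $z\le2$ and to $\frac14$ for $z\ge3$. The function $\rho:\mathbb R\to[1,R]$ is smooth, equal to $1$ for $z\le0$ and to $R$ for $z\ge1$. With $\lambda=\frac12$,

$$Q+2\lambda M=\operatorname{diag}\big(-az\varphi'-(2\rho-1)\varphi,\ 1-2a\big).$$

This is negative definite if $a\ge1$ and $2R-1>12a\max|\varphi'|$. In that case $W=M^{-1}$ and $Y=KW$ satisfy (6). We fix $\varphi$, then choose $a$, and finally $R$.

*The switching function.* For $b\in\mathbb R$, put $q_b=(b,2)$ and

$$\sigma_b(x)=|x|-|x-q_b|-d(0,q_b),\qquad\sigma=\sup_b\sigma_b.$$

The function $\sigma$ is Lipschitz and does not depend on $a$ or $R$. The distance $d(0,q_b)$ is nondecreasing in $|b|$, since shrinking the $y$-coordinate does not lengthen a curve. Hence for $y>0$ the supremum is attained at some $b\in[0,y]$.

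We have $\sigma(1,-1)\le\sqrt2-3<0$. The polygonal path through $(0,3)$ and $(15,3)$ gives $d(0,q_{15})\le11.5$, so $\sigma(15,-1)>0$. Thus $\sigma(\bar x)=0$ for some $\bar x=(\bar y,-1)$ with $1<\bar y<15$.

Let $U$ be the closed disc of radius $\frac12$ about $\bar x$. On $U$,

$$\tfrac12<y<16,\qquad-\tfrac32\le z\le-\tfrac12,\qquad y/|x|\ge\tfrac14.$$

For $x\in U$ and $b\in[0,y]$,

$$\nabla\sigma_b=(\sin\alpha-\sin\beta,\ \cos\beta-\cos\alpha),\qquad\tan\alpha=\frac{y}{|z|},\qquad\tan\beta=\frac{y-b}{|z|+2},$$

where $0\le\beta<\alpha<\pi/2$. By compactness, both components lie in $[\varepsilon,1]$ for some $\varepsilon>0$. Set $a=34/\varepsilon$.

*Motion in $U$.* Consider a closed-loop solution in $U$. At almost every $t$ we have $\dot\sigma=\nabla\sigma_b\cdot(u,a|z|)$ for a maximizing $b\in[0,y]$, because $\sigma-\sigma_b$ is nonnegative and vanishes at $x(t)$. There are two cases for the geodesic $\gamma$ used at time $t$.

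(i) *$\gamma$ avoids the line $z=2$.* It then lies where the metric is Euclidean, so it is the straight segment and $u=-y$. Since $d(0,x)=|x|$ and $M\preceq I$, the triangle inequality gives $\sigma\le0$. Moreover,

$$\dot\sigma\ge-16+\varepsilon a/2=1.$$

(ii) *$\gamma$ meets that line.* If $q$ is its last point on the line, then $d(0,q)+|x-q|\le d(0,x)\le|x|$, so $\sigma\ge0$. Parametrize $\gamma$ by arc length $\ell$. The metric is independent of $y$, so $\mu=\varphi\,dy/d\ell$ is constant along $\gamma$. The endpoint satisfies $0<y=\mu\int d\ell/\varphi\le4\mu|x|$, whence $dy/d\ell\ge\mu\ge\frac1{16}$. At least unit length of $\gamma$ lies in $\{z\ge1\}$, so $u=-\int\rho\,dy\le-R/16$. For large $R$,

$$\dot\sigma\le-\varepsilon R/16+3a/2\le-1.$$

In both cases $\dot\sigma\ne0$. An absolutely continuous function has zero derivative almost everywhere on a level set, so $\sigma(x(t))\neq0$ for almost every $t$. The two cases then give $\frac{d}{dt}|\sigma|\le-1$ almost everywhere. A solution that stays in $U$ on $[0,t]$ must therefore have $t\le|\sigma(x(0))|$.

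Let $S>0$ bound the closed-loop speed on $U$. A solution with $|x(0)-\bar x|<\frac14$ cannot leave $U$ by time $1/(4S)$. If also $|\sigma(x(0))|<1/(4S)$, no solution exists on $[0,1/(4S)]$. These two conditions define an open neighbourhood of $\bar x$. ∎

By Theorem 2, the sampled limits from these initial states still satisfy (2). They are not ordinary solutions, so they spend a set of times of positive measure in the cut locus. The cut-locus assumption of [2] can therefore fail on an open set of initial states.

## VI. Conclusions

For a bounded separable metric, the tracking theorem of [1] follows from the first-order expansion of the energy of one explicit curve, $\gamma+hw$. The resulting bound holds for every closed-loop solution. It also holds for limits of sampled trajectories, which exist for all time from every initial state even when ordinary solutions do not.
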